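\documentclass[reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\bPhi}{\bar\Phi}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title[Scan statistics with zero long-run variance]{Limit laws for two-dimensional discrete scan statistics in block-factor models with zero long-run variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the two-dimensional discrete scan statistic of a block-factor field that has moments of all orders and whose covariances sum to zero. The sides of the window are comparable, grow at least like a power of the size of the region, and stay below a fixed fraction of its sides. When both pairs of sides contribute to the variance of the window sum, we give an explicit approximation of the distribution function with uniformly vanishing error. It shows a phase transition governed by the shape of the window. For balanced windows proportional to the region, it gives a Gumbel limit with a $\log\log\log$ term in the centering.
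\end{abstract}

\maketitle

\section{Introduction}\label{se:1}

Let $\{X_t\mid t\in\ZZ^2\}$ be a stationary random field with mean $\mu$, observed on $\{1,\dots,N_1\}\times\{1,\dots,N_2\}$. A window of size $m_1\times m_2$ has $n=n_1n_2$ positions in this region, where $n_s=N_s-m_s+1$. The window sums and the \emph{two-dimensional discrete scan statistic} are
\begin{equation}\label{eq:scan}
Y_{i,j}=\sum_{k=0}^{m_1-1}\sum_{l=0}^{m_2-1}X_{i+k,j+l},\qquad S=\max_{t\in\mathcal I}Y_t,
\end{equation}
with $\mathcal I=\{1,\dots,n_1\}\times\{1,\dots,n_2\}$. The first index numbers the columns. Quantiles of $S$ serve as critical values in tests for a local cluster.

\citet{AP} approximated the distribution of $S$ when $X$ is a \emph{block factor}, that is, a fixed function of a sliding block of i.i.d.\ variables. Their main example counts the mines in the eight cells around a site. Suppose that we subtract eight times the content of the site itself, so as to scan a local contrast. The result is still a block factor, but its \emph{long-run variance}
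\[
\sigma^2=\sum_{t\in\ZZ^2}r_X(t),\qquad r_X(t)=\Cov(X_0,X_t),
\]
is zero. The same happens for every finite linear filter whose weights sum to zero, and for the cell counts of a lattice whose points receive bounded i.i.d.\ displacements. Such fields are called hyperuniform (\citet{TS}). We ask how $S$ is distributed for large windows when $\sigma^2=0$.

The large-window theory known to us concerns sums whose variance is of the order of the area. For independent observations see \citet{SY}, \citet{Chan} and \citet{SAC}. For $M$-dependent fields, \citet{KKM} prove a functional limit theorem under the assumption $\sigma^2>0$. In dimension one the case $\sigma^2=0$ is simple, since the window sums telescope to two terms (\citet{Janson}). In dimension two, the sides of the window remain. The resulting variances and Gaussian limits for finitely many windows have been studied for linear fields by \citet{LR}, \citet{Surgailis} and \citet{Spodarev}. These results do not determine the maximum, and we know of no earlier limit law for it.

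In this paper we obtain that law for block factors with moments of all orders and for polynomially large windows with comparable sides (condition \eqref{eq:H} below). Let $b$ be the share of the variance carried by the less variable pair of sides, and let $\beta=\lim\log m_2/\log n\le1/2$. If $b$ has a limit above $\beta$, the standardized statistic behaves like the maximum of $n$ independent normal variables. If the limit is below $\beta$, it is smaller already at first order. If $b=1/2$ and the window is proportional to the region, the centering contains $\log\log\log n$. Provided that $b>0$, one formula (Theorem~\ref{th:main}) covers these regimes and all transitions between them.

The transition is of the kind found in Derrida's generalized random energy model; see \citet{BovK} and, for a nonhierarchical version, \citet{BolK}. Counting exceedances only after truncating each component is an idea from that literature. \citet{HJPQ} use a truncated Chen--Stein argument for Gaussian arrays with constant correlation along rows and columns, and in the purely additive case they find a non-Gumbel limit. In those models each component is constant on the set of indices that share it. Here one component varies along the columns, and the other along the rows, as a moving sum. This difference produces the triple logarithm and the constant in Theorem~\ref{th:main}.

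Section~\ref{se:2} describes the model and reduces it to a Gaussian field. Section~\ref{se:3} states and proves the approximation and the limit laws. Section~\ref{se:4} treats two examples.

\section{Block-factor models with zero long-run variance}\label{se:2}

Let $\{\tilde X_t\mid t\in\ZZ^2\}$ be i.i.d.\ with values in a measurable space. Given a block $\mathcal C=\{0,\dots,c_1-1\}\times\{0,\dots,c_2-1\}$ and a measurable real function $T$, put
\[
X_t=T\big((\tilde X_{t+k})_{k\in\mathcal C}\big).
\]
Throughout the paper the field is fixed, $\EE|X_0|^q<\infty$ for every $q\geq1$, and $\sigma^2=0$. Define
\begin{equation}\label{eq:gamma}
\gamma_s=-\sum_{t\in\ZZ^2}|t_s|\,r_X(t),\qquad s\in\{1,2\},
\end{equation}
and let $\Delta_1,\Delta_2$ be the forward difference operators in the two coordinates. The following decomposition is a two-dimensional counterpart of the one in \citet{Janson}, of the type considered by \citet{Gordin}.

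\begin{proposition}\label{pr:dec}
There are centered block factors $g,h,f$ of $\tilde X$, with moments of all orders, such that almost surely
\begin{equation}\label{eq:dec}
X-\mu=\Delta_1g+\Delta_2h+\Delta_1\Delta_2f.
\end{equation}
They satisfy $\Cov(g_0,g_t)=0$ if $t_2\ne0$ and $\Cov(h_0,h_t)=0$ if $t_1\ne0$, and they are bounded if $X$ is bounded. Moreover $\gamma_1=2\EE g_0^2$ and $\gamma_2=2\EE h_0^2$.
\end{proposition}

\begin{proof}
Consider the Hoeffding decomposition of the centered square integrable functions of $\tilde X$ into orthogonal spaces $H_D$, indexed by the finite nonempty sets $D\subset\ZZ^2$. Let $\mathcal H$ be the sum of those $H_D$ for which the lexicographic minimum of $D$ is $0$. The shift $U^t$ maps $H_D$ onto $H_{D+t}$, so the spaces $U^t\mathcal H$ are mutually orthogonal. We can write $X_0-\mu=\sum_{k\in\mathcal C}U^ke_k$ with $e_k\in\mathcal H$. Each $e_k$ is a finite linear combination of conditional expectations of a shift of $X_0$. It depends on finitely many coordinates and inherits the moments, or the boundedness, of $X_0$.

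By orthogonality, $\sigma^2=\|\sum_ke_k\|_2^2$. Thus the $\mathcal H$-valued polynomial $P(z_1,z_2)=\sum_kz_1^{k_1}z_2^{k_2}e_k$ vanishes at $(1,1)$. It follows that $P(z_1,z_2)-P(z_1,1)-P(1,z_2)$ vanishes when $z_1=1$ and when $z_2=1$. Hence
\[
P=(z_1-1)P_1(z_1)+(z_2-1)P_2(z_2)+(z_1-1)(z_2-1)P_3(z_1,z_2)
\]
for polynomials $P_1,P_2,P_3$ with coefficients in the span of the $e_k$. Replacing $z_1^{k_1}z_2^{k_2}$ by $U^k$ in $P_1,P_2,P_3$ defines $g_0,h_0,f_0$. This gives \eqref{eq:dec} and the orthogonality relations.

Summing \eqref{eq:dec} over a window, we get $Y_t-m_1m_2\mu=Y^{(1)}_t+Y^{(2)}_t+Y^{(3)}_t$, where
\begin{equation}\label{eq:sides}
Y^{(1)}_{i,j}=\sum_{l=0}^{m_2-1}(g_{i+m_1,j+l}-g_{i,j+l}),\qquad
Y^{(2)}_{i,j}=\sum_{k=0}^{m_1-1}(h_{i+k,j+m_2}-h_{i+k,j}),
\end{equation}
and $Y^{(3)}_t$ is an alternating sum of four values of $f$. A vertical and a horizontal line contain only a bounded number of pairs of sites within the range of dependence. Therefore
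\begin{equation}\label{eq:cross}
\sup_{t,t'}\big|\Cov(Y^{(1)}_t,Y^{(2)}_{t'})\big|=O(1),
\end{equation}
and the covariances involving $Y^{(3)}$ are bounded as well. For large $m_1,m_2$ we obtain $\Var Y_t=2m_2\EE g_0^2+2m_1\EE h_0^2+O(1)$. On the other hand,
\[
\Var Y_0=\sum_t(m_1-|t_1|)(m_2-|t_2|)r_X(t)=\gamma_1m_2+\gamma_2m_1+O(1).
\]
Comparing the two expressions identifies $\gamma_1$ and $\gamma_2$.
\end{proof}

\begin{remark}\label{re:corner}
If $\gamma_1=\gamma_2=0$, only the four corner terms are left. For a bounded field, $S-m_1m_2\mu$ is then bounded uniformly in the window and the region. From now on we assume $\gamma_1+\gamma_2>0$.
\end{remark}

All limits are taken along a sequence of windows and regions such that
\begin{equation}\label{eq:H}
m_1\asymp m_2\to\infty,\qquad m_1=O(n_1),\quad m_2=O(n_2),\qquad \log n=O(\log m_2).
\end{equation}
We set
\[
v=\gamma_1m_2+\gamma_2m_1,\qquad a=\frac{\gamma_1m_2}{v},\qquad b=\frac{\gamma_2m_1}{v},\qquad S^*=\frac{S-m_1m_2\mu}{\sqrt v}.
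\]
We label the axes so that $a\ge b$, and we write $m=m_2$. The letters $c,C$ denote positive constants that do not change along the sequence, and inequalities are meant for large $m$.

With $r_g(k)=\Cov(g_{0,0},g_{k,0})$, put
\[
\rho_1(k)=\big[2r_g(k)-r_g(k-m_1)-r_g(k+m_1)\big]/\gamma_1.
\]
If $\gamma_2>0$, define $\rho_2$ in the same way from $h$, $m_2$ and $\gamma_2$. Then $\rho_s(0)=1$, the number of nonzero values of $\rho_s$ is bounded, and there is a constant $\rho$ such that
\begin{equation}\label{eq:rho}
|\rho_s(k)|\le\rho<1\qquad\text{for all }k\ne0.
\end{equation}
Indeed, $|\rho_1|\le1/2$ near $\pm m_1$. If $|r_g(k)|=r_g(0)$ for some $k\neq0$, then $g_{lk,0}=\pm g_{0,0}$ for all $l$, which contradicts the finite range of dependence.

Let $A$ and $B$ be independent centered stationary Gaussian fields on $\ZZ^2$ with
\begin{equation}\label{eq:AB}
\begin{aligned}
\Cov(A_0,A_t)&=\rho_1(t_1)\,(1-|t_2|/m_2)_+,\\
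\Cov(B_0,B_t)&=\rho_2(t_2)\,(1-|t_1|/m_1)_+.
\end{aligned}
\end{equation}
These are exactly the correlation functions of $Y^{(1)}$ and $Y^{(2)}$. Put $Z=\sqrt a\,A+\sqrt b\,B$, with $Z=A$ if $\gamma_2=0$. Maxima of fields are taken over $\mathcal I$.

\begin{proposition}\label{pr:gauss}
Under \eqref{eq:H}, $\ \sup_u|\PP(S^*\le u)-\PP(\max Z\le u)|\to0$.
\end{proposition}

\begin{proof}
We use Gaussian interpolation with a smoothed maximum, as in \citet{CCK13}. Let $M=m^{1/20}$. The number of values of $g,h,f$ that enter $S$ is polynomial in $m$. With probability tending to one, they are all at most $M$ in absolute value. Replace $g_t$ by $g_t\one\{|g_t|\le M\}$ minus its mean, do the same for $h_t$, and list the new variables as $(\zeta_k)$. The subtracted means and the changes in the covariances are $O(m^{-q})$ for every $q$.

By \eqref{eq:sides} and \eqref{eq:cross}, we have $|S^*-\max V|\le CMm^{-1/2}$ with probability tending to one, where $V_t=\sum_kd_{tk}\zeta_k$ and
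\begin{gather*}
|\zeta_k|\le2M,\qquad |d_{tk}|\le Cm^{-1/2},\qquad \sum_k|d_{tk}|\le Cm^{1/2},\\
|\Cov(V_t,V_{t'})-\Cov(Z_t,Z_{t'})|\le C/m.
\end{gather*}
Write $k\sim l$ if the blocks on which $\zeta_k$ and $\zeta_l$ depend intersect. This relation has bounded degree.

Fix a smooth nonincreasing function $\phi$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $w\in\RR^{\mathcal I}$ let
\[
F(w)=\phi\Big(\log\sum_te^{M(w_t-u)}\Big),\qquad \nu_t(w)=\frac{e^{Mw_t}}{\sum_{t'}e^{Mw_{t'}}}.
\]
Then $\one\{\max w\le u-M^{-1}\log n\}\le F(w)\le\one\{\max w\le u+M^{-1}\}$, and differentiation gives
\[
\sum_{t,t'}|\partial_t\partial_{t'}F|\le CM^2,\qquad \sum_{t',t''}|\partial_t\partial_{t'}\partial_{t''}F|\le CM^3\nu_t.
\]
Take $Z$ independent of $V$, and put $w=\sqrt s\,V+\sqrt{1-s}\,Z$ and $d_k=(d_{tk})_t$. By Gaussian integration by parts,
\[
2\frac{d}{ds}\EE F(w)=s^{-1/2}\sum_k\EE[\zeta_kDF(w)d_k]-\sum_{t,t'}\Cov(Z_t,Z_{t'})\,\EE\,\partial_t\partial_{t'}F(w).
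\]
Obtain $w^k$ from $w$ by deleting all terms $\zeta_l$ with $l\sim k$. For $l\sim k$, obtain $w^{kl}$ by deleting all terms adjacent to $k$ or to $l$. Then $\zeta_k$ is independent of $w^k$, and $(\zeta_k,\zeta_l)$ is independent of $w^{kl}$.

Expand $DF(w)$ to first order at $w^k$, replace $D^2F(w^k)$ by $D^2F(w^{kl})$, factor the expectation, and replace $D^2F(w^{kl})$ by $D^2F(w)$. All the points involved lie within $CMm^{-1/2}$ of $w$ in the supremum norm, and over this distance each $\nu_t$ changes by a bounded factor. Hence
\begin{multline*}
\Big|s^{-1/2}\EE[\zeta_kDF(w)d_k]-\sum_{l\sim k}\EE[\zeta_k\zeta_l]\,\EE D^2F(w)(d_k,d_l)\Big|\\
\le CM^6m^{-1}\,\EE\sum_t|d_{tk}|\nu_t(w).
\end{multline*}
Summing over $k$ and integrating over $s$, we get
\[
|\EE F(V)-\EE F(Z)|\le C\big(M^6m^{-1/2}+M^2m^{-1}\big)\to0
\]
uniformly in $u$. Finally, every centered Gaussian vector $Z$ with $n$ coordinates of unit variance satisfies
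\[
\PP(|\max Z-u|\le\varepsilon)\le4\varepsilon\big(1+\sqrt{2\log n}\big)
\]
(\citet[Theorem 3]{CCK15}). We apply this with $\varepsilon=CM^{-1}\log n$.
\end{proof}

\section{Approximation and limit laws}\label{se:3}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, let $\bPhi=1-\Phi$, and let $\xi,\eta$ be independent standard normal variables. Define $x>1$ by
\begin{equation}\label{eq:x}
n\,x\,\varphi(x)=m,
\end{equation}
so that $x^2\sim2\log(n/m)$. This is the level of the maximum of $A$. Put
\begin{align}
\Lambda(u)&=n\,\PP\big(\sqrt a\,\xi+\sqrt b\,\eta>u,\ \xi\le x,\ \eta\le x\big),\label{eq:Lambda}\\
\alpha&=\min\left\{1,\ \sqrt{\frac{b\log(n/m)}{a\log m}}\right\},\label{eq:alpha}\\
K(\alpha)&=[\alpha(1-\alpha)]^\alpha\,\frac{\Gamma(1-\alpha)}{\Gamma(1+\alpha)}\quad(0<\alpha<1),\qquad K(1)=1.\label{eq:K}
\end{align}
The function $K$ is continuous on $(0,1]$.

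\begin{theorem}\label{th:main}
Let $X$ be a block factor with moments of all orders, $\sigma^2=0$ and $\gamma_1,\gamma_2>0$. Under \eqref{eq:H},
\begin{equation}\label{eq:main}
\sup_{u\in\RR}\Big|\PP(S^*\le u)-\exp\big\{-K(\alpha)\Lambda(u)^\alpha\big\}\Big|\longrightarrow0.
\end{equation}
\end{theorem}

The field enters the approximation only through $\mu$, $\gamma_1$ and $\gamma_2$. Evaluating $\Lambda$ gives the following limit laws.

\begin{corollary}\label{co:laws}
In the setting of Theorem~\ref{th:main}, suppose that $b\to b_0$ and $\log m/\log n\to\beta$.
\begin{enumerate}
\item[(i)] If $b_0>\beta$, then $\sup_u|\PP(S^*\le u)-\Phi(u)^n|\to0$.
\item[(ii)] If $b_0<\beta$, let $\alpha_0=\lim\alpha<1$ and define $y_0$ by $m\bPhi(y_0)=x^2$. For every $z\in\RR$,
\[
\PP\Big(S^*\le\sqrt a\,\Big(x+\frac zx\Big)+\sqrt b\,y_0\Big)\to
\exp\Big\{-\alpha_0^{2\alpha_0}\frac{\Gamma(1-\alpha_0)}{\Gamma(1+\alpha_0)}\,e^{-z}\Big\}.
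\]
In particular, in probability,
\[
S^*/\sqrt{2\log n}\to\sqrt{(1-b_0)(1-\beta)}+\sqrt{b_0\beta}<1.
\]
\item[(iii)] If the window is balanced, that is $\gamma_1m_2=\gamma_2m_1$, then
\[
\sup_u|\PP(S^*\le u)-\Phi(u)^{\vartheta n}|\to0,\qquad
\vartheta=2\Phi\left(\frac{\log\frac{n}{m_1m_2}+2\log\log n}{\sqrt{2\log n}}\right)-1.
\]
If in addition $n=O(m_1m_2)$, then
\begin{equation}\label{eq:triple}
\sqrt{2\log n}\;S^*-2\log n+\log\log n-\log\log\log n+\log\pi
\end{equation}
converges in law to the Gumbel distribution $\exp(-e^{-z})$.
\end{enumerate}
\end{corollary}

\begin{remark}
The term $\log\log\log n$ has an informal explanation. High values of $A$ occupy vertical segments of length about $m/\log m$, and high values of $B$ occupy horizontal ones. A high value of $Z$ needs two such segments to cross. When $n\asymp m^2$, two given segments cross with probability of order $(\log m)^{-2}$. One must therefore go below the two separate maxima, by about $2\log\log m$ in total on the scale $1/x$. This deficit can be split between $A$ and $B$ in any proportion, which multiplies the expected number of crossings by a factor of order $\log\log m$.
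\end{remark}

The one case left by Theorem~\ref{th:main} and Remark~\ref{re:corner} is simpler.

\begin{proposition}\label{pr:one}
Let $X$ be a block factor with moments of all orders, $\sigma^2=0$ and $\gamma_1>0=\gamma_2$. Under \eqref{eq:H}, $\PP(S^*\le x+z/x)\to\exp(-e^{-z})$ for every $z\in\RR$.
\end{proposition}

We prove Theorem~\ref{th:main} in two steps, one for each direction. First, given $A$, the number of exceedances is nearly Poisson. Second, its conditional mean concentrates when $\alpha\to1$, and otherwise it is analysed column by column. Until the proof of Proposition~\ref{pr:one} we assume $\gamma_2>0$, so that $b$ is bounded away from zero.

\subsection{Gaussian estimates}\label{se:31}

We use three classical results.

\smallskip\noindent
\emph{Poisson approximation} (\citet{AGG}). Let $\sim$ be a reflexive symmetric relation on a finite set. If each event $E_t$ is independent of the family $\{E_{t'}\mid t'\not\sim t\}$, then
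\begin{equation}\label{eq:CS}
\Big|\PP\Big(\bigcap_tE_t^c\Big)-e^{-\sum_t\PP(E_t)}\Big|\le\sum_{t\sim t'}\PP(E_t)\PP(E_{t'})+\sum_{t\sim t',\,t\ne t'}\PP(E_t\cap E_{t'}).
\end{equation}

\noindent
\emph{Hypercontractivity} (\citet{Nelson}). Let $G,G'$ be jointly Gaussian centered vectors, each with covariance $\Sigma$, and with cross-covariance $r\Sigma$. For nonnegative $F,F'$,
\begin{equation}\label{eq:HC}
\EE[F(G)F'(G')]\le\|F(G)\|_{1+|r|}\,\|F'(G')\|_{1+|r|}.
\end{equation}

\noindent
\emph{Pickands' theorem} (\citet{Pickands}). If $A^\circ$ is the continuous centered stationary Gaussian process with covariance $(1-|s|)_+$, then for fixed $\tau>0$,
\begin{equation}\label{eq:Pick}
\PP\Big(\sup_{[0,\tau]}A^\circ>u\Big)\sim\tau u\varphi(u),\qquad u\to\infty.
\end{equation}

We also use the elementary relations
\begin{equation}\label{eq:tail}
\begin{aligned}
\bPhi(y+s)&\le e^{-ys}\bPhi(y)&&(y,s\ge0),\\
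\bPhi(y+s)&\sim e^{-ys}\bPhi(y)&&(y\to\infty,\ s=O(1/y)).
\end{aligned}
\end{equation}
Put $\ell=m/x^2$. Since $n\ge cm^2$, it follows from \eqref{eq:H} and \eqref{eq:x} that
\begin{equation}\label{eq:ell}
x^2\asymp\log m,\qquad n\bPhi(x)\le \frac{n\varphi(x)}{x}=\ell,\qquad \ell\,\bPhi(x)\le\frac{\ell^2}{n}\to0.
\end{equation}
Each column of $A$ has the law of $(A^\circ(j/m_2))_j$, and each row of $B$ has the law of $(A^\circ(i/m_1))_i$. By \eqref{eq:Pick} and a union bound, there is a constant $C$ such that for every fixed $R\ge0$,
\begin{equation}\label{eq:ceil}
\limsup\PP\big(\max A>x+R/x\ \text{ or }\ \max B>x+R/x\big)\le Ce^{-R}.
\end{equation}

Write $t\sim_At'$ if $\Cov(A_t,A_{t'})\ne0$, and define $\sim_B$ likewise. A site has $O(m)$ neighbours for each relation, and $O(1)$ sites are its neighbours for both.

\begin{lemma}\label{le:pair}
Let $\psi:\RR\to[0,1]$ satisfy $\PP(\psi(\xi)>0)\le m^{-1/2}$. For all $t$ and all $q\ge0$,
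\begin{align}
\sum_{t'\sim_At}\EE[\psi(A_t)\psi(A_{t'})]&\le C\ell\,\EE\psi(\xi)^2,\label{eq:pair}\\
\sum_{q\ell<|j|<m}\EE[\psi(A_{0,0})\psi(A_{0,j})]&\le Ce^{-cq}\ell\,\EE\psi(\xi)^2.\label{eq:far}
\end{align}
The bound \eqref{eq:pair} also holds with $B$ in place of $A$.
\end{lemma}

\begin{proof}
If $A_t$ and $A_{t'}$ have correlation $r$, then \eqref{eq:HC} and H\"older's inequality give
\[
\EE[\psi(A_t)\psi(A_{t'})]\le\PP(\psi(\xi)>0)^{\frac{1-|r|}{1+|r|}}\,\EE\psi(\xi)^2\le m^{-(1-|r|)/4}\,\EE\psi(\xi)^2.
\]
For two sites of one column at distance $|j|<m$, the factor is $m^{-|j|/(4m)}\le e^{-c|j|/\ell}$. For the $O(m)$ neighbours in other columns it is at most $m^{-(1-\rho)/4}$, by \eqref{eq:rho}, and these factors add up to $o(\ell)$. Summation gives both bounds. The proof for $B$ is the same, because $m_1\asymp m$.
\end{proof}

\begin{lemma}\label{le:col}
Let $F:\RR^{n_2}\to[0,1]$ and $F_i=F(A_{i,1},\dots,A_{i,n_2})$. If $n_1\EE F_1=O(1)$, then
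\[
\EE\prod_{i=1}^{n_1}(1-F_i)=\exp(-n_1\EE F_1)+o(1).
\]
This also holds when $\gamma_2=0$.
\end{lemma}

\begin{proof}
Take independent uniform variables $U_i$ on $[0,1]$, independent of $A$. Apply \eqref{eq:CS} to the events $\{U_i<F_i\}$, with $i\sim i'$ if $\rho_1(i-i')\ne0$. By \eqref{eq:AB}, two columns satisfy the assumption of \eqref{eq:HC} with $r=\rho_1(i-i')$. Hence $\EE[F_iF_{i'}]\le(\EE F_1)^{2/(1+\rho)}$ for $i\ne i'$. The relation has bounded degree, so the error is $O\big(n_1^{1-2/(1+\rho)}\big)$.
\end{proof}

\subsection{Choosing the level}\label{se:32}

By Proposition~\ref{pr:gauss} we may replace $S^*$ by $\max Z$. Passing to subsequences, we may assume that $b$ converges and that
\[
\sqrt{\frac{a\log m}{b\log(n/m)}}\longrightarrow\theta\in(0,\infty),
\]
so that $\alpha\to\alpha_0=\min\{1,1/\theta\}$. The function $\Lambda$ is continuous and decreases from $n\Phi(x)^2$ to $0$. Both terms in \eqref{eq:main} are monotone in $u$. It therefore suffices to prove that, for each fixed $\lambda\in(0,\infty)$,
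\begin{equation}\label{eq:goal}
\Lambda(u)=\lambda\quad\Longrightarrow\quad\PP(\max Z\le u)\to\exp\{-K(\alpha_0)\lambda^{\alpha_0}\}.
\end{equation}

When one of the two components equals $x$, the other must exceed
\[
y=\frac{u-\sqrt a\,x}{\sqrt b}\qquad\text{or}\qquad y'=\frac{u-\sqrt b\,x}{\sqrt a}
\]
for $Z$ to exceed $u$. Put $\kappa=\ell\,\bPhi(y)$ and $\kappa'=\ell\,\bPhi(y')$. If $\Lambda(u)>0$, then $u<(\sqrt a+\sqrt b)x$, and so
\begin{equation}\label{eq:yy}
y\le y'<x,\qquad y'-y=\big(1-\sqrt{b/a}\big)(x-y).
\end{equation}

\begin{lemma}\label{le:level}
\begin{enumerate}
\item[(a)] If $\kappa\to\kappa_0\in(0,\infty)$, then $\Lambda(u)\to\kappa_0/(\theta-1)$ when $\theta>1$, and $\Lambda(u)\to\infty$ when $\theta\le1$.
\item[(b)] If $\Lambda(u)=\lambda$, then $\kappa\to(\theta-1)_+\lambda$ and $\kappa'\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Here $y^2\sim2\log m$, so $\theta_m:=\sqrt{a/b}\,y/x\to\theta$. Conditioning on $\xi=x+z/x$ and using \eqref{eq:ell}, we get
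\[
\Lambda(u)=\int_{-\infty}^0e^{-z-z^2/(2x^2)}\,\ell\Big[\bPhi\big(y-\sqrt{a/b}\,z/x\big)-\bPhi(x)\Big]_+dz.
\]
By \eqref{eq:tail} and \eqref{eq:ell}, the integrand tends to $\kappa_0e^{(\theta-1)z}$ and is at most $\kappa e^{(\theta_m-1)z}$. Apply dominated convergence if $\theta>1$, and Fatou's lemma if $\theta\le1$.

(b) Both $\kappa$ and $\Lambda$ are nonincreasing in $u$, so the limit of $\kappa$ follows from (a). If $\theta\le1$, then $\kappa'\le\kappa\to0$. Now let $\theta>1$. Since $n/m\ge cm$, we have $\lim b/a<1$. Also $\bPhi(x)/\bPhi(y)=\ell\,\bPhi(x)/\kappa\to0$, which by \eqref{eq:tail} forces $y(x-y)\to\infty$. By \eqref{eq:yy}, $\kappa'\le\kappa e^{-y(y'-y)}\to0$.
\end{proof}

\subsection{The first step: conditioning on the vertical sides}\label{se:33}

Let $\Lambda(u)=\lambda$. Fix $R\ge0$, put $x_R=x+R/x$, and define
\[
E_t=\{Z_t>u,\ A_t\le x_R,\ B_t\le x_R\},\qquad p=\PP(E_t).
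\]
The conditional probabilities of $E_t$ given $A_t=s$ and given $B_t=s$ are, respectively,
\begin{align*}
\psi(s)&=\one\{s\le x_R\}\Big[\bPhi\big(y+\sqrt{a/b}\,(x-s)\big)-\bPhi(x_R)\Big]_+,\\
\chi(s)&=\one\{s\le x_R\}\Big[\bPhi\big(y'+\sqrt{b/a}\,(x-s)\big)-\bPhi(x_R)\Big]_+.
\end{align*}
Since $\kappa$ is bounded, $y\to\infty$. From \eqref{eq:tail}, \eqref{eq:yy} and the bound $n\PP(x<\xi\le x_R)\le\ell$, we obtain
\begin{equation}\label{eq:sup}
\ell\|\psi\|_\infty\le C_R\kappa,\qquad\ell\|\chi\|_\infty\le C_R\kappa',\qquad\lambda\le np\le\lambda+C_R(\kappa+\kappa').
\end{equation}
Both $\psi$ and $\chi$ vanish below $y-C_R/x$, and $\bPhi(y-C_R/x)=O(1/\ell)$. Hence Lemma~\ref{le:pair} applies to both functions. Let
\[
W=\sum_{t\in\mathcal I}\psi(A_t).
\]

\begin{lemma}\label{le:cox}
$\limsup\big|\PP(\max Z\le u)-\EE e^{-W}\big|\le Ce^{-R}$, with $C$ independent of $R$.
\end{lemma}

\begin{proof}
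By \eqref{eq:ceil} it is enough to show that $\PP(\bigcap_tE_t^c)=\EE e^{-W}+o(1)$. Given $A$, the event $E_t$ depends only on $B_t$ and has probability $\psi(A_t)$. We apply \eqref{eq:CS} conditionally on $A$, with the relation $\sim_B$, and take expectations. The first sum contributes at most $Cn(mp^2+p\|\psi\|_\infty)$, which tends to zero.

In the second sum, consider first the pairs with $t\not\sim_At'$. For them $A_t$ and $A_{t'}$ are independent, so $\PP(E_t\cap E_{t'})=\EE[\chi(B_t)\chi(B_{t'})]$. By \eqref{eq:pair} and \eqref{eq:sup}, these pairs contribute at most
\[
Cn\ell\,\EE\chi(\xi)^2\le C_R\,np\,\kappa'\to0.
\]

There remain $O(n)$ pairs $t\ne t'$. If they lie in different columns, then $|\Cov(A_t,A_{t'})|\le\rho$. Applying \eqref{eq:HC} conditionally on $B$, and then the Cauchy--Schwarz inequality, we get
\[
\PP(E_t\cap E_{t'})\le\EE\Big[\big(\chi(B_t)\chi(B_{t'})\big)^{\frac1{1+\rho}}\Big]\le\EE\Big[\chi(\xi)^{\frac2{1+\rho}}\Big]\le p\,\|\chi\|_\infty^{\frac{1-\rho}{1+\rho}}=o(1/n).
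\]
Otherwise they lie in different rows. The same argument then applies with $A$ and $B$ exchanged and with $\psi$ in place of $\chi$.
\end{proof}

If $\theta\le1$, then $\kappa\to0$. By \eqref{eq:sup} and \eqref{eq:pair},
\[
\EE W=np\to\lambda,\qquad \Var W\le C_R\,np\,\kappa\to0.
\]
Hence $\EE e^{-W}\to e^{-\lambda}$. Letting $R\to\infty$ in Lemma~\ref{le:cox} proves \eqref{eq:goal} in this case, which includes the critical value $\theta=1$.

\subsection{The second step: computing the constant}\label{se:34}

Let $\theta>1$, so that $\alpha_0=1/\theta$ and $\kappa\to\kappa_0=(\theta-1)\lambda$. Put $W_1=\sum_{j=1}^{n_2}\psi(A_{1,j})$ and $J=n_1\EE[1-e^{-W_1}]$. Since $J\le np=O(1)$, Lemma~\ref{le:col} gives
\begin{equation}\label{eq:WJ}
\EE e^{-W}=e^{-J}+o(1).
\end{equation}
To evaluate $J$ we multiply and divide by $W_1$, in the manner of \citet{Berman} and \citet{SY}. The function $\omega(s)=(1-e^{-s})/s$, with $\omega(0)=1$, is decreasing and $1$-Lipschitz on $[0,\infty)$, and
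\[
J=n_1\sum_{j=1}^{n_2}\EE[\psi(A_{1,j})\,\omega(W_1)].
\]

Fix $q>0$. The indices $j$ within distance $q\ell$ of an end of the column contribute $O(q\ell/n_2)=o(1)$. For each other $j$, replace $W_1$ by its part over $|j'-j|\le q\ell$. Entries at distance at least $m$ are independent. By \eqref{eq:far} and \eqref{eq:sup}, the total error is therefore at most $C_Re^{-cq}+n_1n_2^2p^2$, and the last term is $O(1/n_1)$. With
\[
W^q=\sum_{|j|\le q\ell}\psi(A_{0,j}),\qquad J^q=n\,\EE[\psi(A_{0,0})\,\omega(W^q)],
\]
stationarity yields
\begin{equation}\label{eq:Jq}
\limsup|J-J^q|\le C_Re^{-cq}.
\end{equation}

Let $\psi^*(z)=\ell\,\psi(x+z/x)$. As in the proof of Lemma~\ref{le:level}, $\psi^*(z)\to\kappa_0e^{\theta z}\one\{z\le R\}$ uniformly on compact sets, and $\psi^*(z)\le C_Re^{\theta_mz}$. Moreover,
\begin{equation}\label{eq:Jint}
J^q=\int_{-\infty}^Re^{-z-z^2/(2x^2)}\,\psi^*(z)\,\EE\big[\omega(W^q)\mid A_{0,0}=x+z/x\big]\,dz.
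\end{equation}

Condition on $A_{0,0}=x+z/x$, and consider $x(A_{0,s\ell}-x)$ at the points $s\in\ell^{-1}\ZZ\cap[-q,q]$. This process is Gaussian, with mean $z-|s|+O(x^{-2})$ and covariance $|s|+|s'|-|s-s'|+O(x^{-2})$. Its increments have variance at most $2|s-s'|$, which gives tightness. Its linear interpolation thus converges in law in $C[-q,q]$ to $z+\Xi(s)$, where
\[
\Xi(s)=\sqrt2\,\mathbb B(s)-|s|
\]
and $\mathbb B$ is a two-sided standard Brownian motion. The variable $W^q$ is a Riemann sum, with mesh $1/\ell$, of $\psi^*$ along the process. The limit process spends zero time at the level $R$. Therefore $W^q$ converges in conditional law to $\kappa_0e^{\theta z}I_{q,R-z}$, where
\[
I_{q,L}=\int_{-q}^qe^{\theta\Xi(s)}\one\{\Xi(s)\le L\}\,ds.
\]
We apply dominated convergence in \eqref{eq:Jint}, and then let $q\to\infty$ using \eqref{eq:Jq}. This gives
\begin{equation}\label{eq:JR}
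J\longrightarrow J_R:=\int_{-\infty}^R\kappa_0e^{(\theta-1)z}\,\EE\,\omega\big(\kappa_0e^{\theta z}I_{\infty,R-z}\big)\,dz.
\end{equation}

It remains to let $R\to\infty$. For any number $I>0$, the substitution $s=\kappa_0e^{\theta z}I$ shows that
\begin{equation}\label{eq:sub}
\int_\RR\kappa_0e^{(\theta-1)z}\,\omega\big(\kappa_0e^{\theta z}I\big)\,dz=\kappa_0^{\alpha_0}\,\Gamma(1-\alpha_0)\,I^{\alpha_0-1}.
\end{equation}
In \eqref{eq:JR} we have $I_{\infty,R-z}\ge I_{\infty,0}\ge e^{-\theta}\tau_0$. Here $\tau_0$ is the time that $(\Xi(s))_{s\ge0}$ needs to leave $(-1,0)$ after its first visit to $-1/2$. Since $\PP(\tau_0<s)\le Ce^{-c/s}$, we have $\EE I_{\infty,0}^{\alpha_0-1}<\infty$. Thus \eqref{eq:sub} with $I=I_{\infty,0}$ provides an integrable majorant, and
\[
\lim_{R\to\infty}J_R=\kappa_0^{\alpha_0}\,\Gamma(1-\alpha_0)\,\EE I_{\infty,\infty}^{\alpha_0-1}.
\]

By the identity of \citet{Dufresne}, for $\nu>0$ the integral $\int_0^\infty e^{2(\mathbb B(s)-\nu s)}ds$ has the law of $1/(2G)$, where $G$ is a gamma variable with shape $\nu$ and unit scale. By Brownian scaling, $I_{\infty,\infty}$ has the law of $\alpha_0^2(1/G+1/G')$, with $G,G'$ independent of shape $\alpha_0$. Hence
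\[
\EE I_{\infty,\infty}^{\alpha_0-1}=\frac{\alpha_0^{2\alpha_0-2}}{\Gamma(\alpha_0)^2}\int_0^\infty\!\!\int_0^\infty(s+s')^{\alpha_0-1}e^{-s-s'}\,ds\,ds'=\frac{\alpha_0^{2\alpha_0}}{\Gamma(1+\alpha_0)}.
\]
Since $\kappa_0=\lambda(1-\alpha_0)/\alpha_0$, we obtain $\lim_RJ_R=K(\alpha_0)\lambda^{\alpha_0}$. Together with Lemma~\ref{le:cox}, \eqref{eq:WJ} and \eqref{eq:JR}, this proves \eqref{eq:goal} and completes the proof of Theorem~\ref{th:main}.\qed

\subsection{Deriving the limit laws}\label{se:35}

\begin{proof}[Proof of Corollary~\ref{co:laws}]
The variables $\xi'=\sqrt a\,\xi+\sqrt b\,\eta$ and $\eta'=\sqrt b\,\xi-\sqrt a\,\eta$ are independent and standard normal. Fix $\lambda>0$.

(i) Here $\alpha=1$ eventually. Choose $u$ with $n\bPhi(u)=\lambda$. Given $\xi'>u$, we have $\max\{\xi,\eta\}\le\sqrt a\,u+O_{\PP}(1)$, while $\sqrt a\,u/x\to\sqrt{(1-b_0)/(1-\beta)}<1$. So $\Lambda(u)\to\lambda$. Uniformity in $u$ follows by monotonicity.

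(ii) Here $\theta^2=(1-b_0)\beta/[b_0(1-\beta)]>1$. At the stated level, $y=y_0+\sqrt{a/b}\,z/x$, so $\kappa\to e^{-\theta z}$. Lemma~\ref{le:level}(a) gives $\Lambda(u)\to e^{-\theta z}\alpha_0/(1-\alpha_0)$, which we substitute in \eqref{eq:main}. The last assertion follows from $x^2\sim2(1-\beta)\log n$ and $y_0^2\sim2\beta\log n$.

(iii) Here $a=b=1/2$ and $\alpha\to1$. Put $L=\log n$ and $d=\log(n/(m_1m_2))+2\log L$. Then $d\to\infty$ and $\vartheta\sqrt L\asymp\min\{d,\sqrt L\}$. Choose $u$ with $\vartheta n\bPhi(u)=\lambda$. We have
\[
u^2=2L-\log L+2\log\vartheta+O(1),\qquad x^2=2\log(n/m)+\log L+O(1),
\]
and consequently
\[
2x^2-u^2=2d-2\log(\vartheta\sqrt L)+O(1)\sim2d.
\]
Let $\delta=\sqrt2\,x-u$. Then $\delta\asymp d/\sqrt L$, so $u\delta\to\infty$. Along a subsequence on which $d/\sqrt L$ is bounded, $\delta\sim d/\sqrt{2L}$. Along one on which $d/\sqrt L\to\infty$, we have $\delta\to\infty$. In both cases $2\Phi(\delta)-1\sim\vartheta$.

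The condition $\max\{\xi,\eta\}\le x$ reads $|\eta'|\le\sqrt2\,x-\xi'$. Thus
\[
\Lambda(u)=n\bPhi(u)\,\EE\big[\big(2\Phi(\delta-(\xi'-u))-1\big)_+\mid\xi'>u\big].
\]
The overshoot $\xi'-u$ is $O_{\PP}(1/u)=o_{\PP}(\delta)$. After division by $2\Phi(\delta)-1$, bounded convergence gives $\Lambda(u)\to\lambda$. This proves the first assertion.

If $n=O(m_1m_2)$, then $\vartheta\sim2\log L/\sqrt{\pi L}$. For
\[
u=\frac{2L-\log L+\log\log L-\log\pi+z}{\sqrt{2L}}
\]
we have $n\bPhi(u)\sim e^{-z}\sqrt{\pi L}/(2\log L)$. Hence $\vartheta n\bPhi(u)\to e^{-z}$, which gives the limit of \eqref{eq:triple}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:one}]
Here $Z=A$. Let $u=x+z/x$ and $\tau=n_2/m\ge c$, so that $n_1\tau u\varphi(u)\to e^{-z}$. By Proposition~\ref{pr:gauss} and Lemma~\ref{le:col}, it suffices to show that
\[
\PP\Big(\max_{1\le j\le n_2}A^\circ(j/m)>u\Big)\sim\tau u\varphi(u).
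\]
Realize $A^\circ(s)$ as $\mathbb B(s+1)-\mathbb B(s)$. The discrete maximum is within $m^{-1/4}$ of $\sup_{[0,\tau]}A^\circ$, except on an event of probability at most $Cn_2e^{-c\sqrt m}=o(1/n_1)$. So we only need \eqref{eq:Pick} for the varying $\tau$, at levels $u+O(m^{-1/4})$.

For bounded $\tau$ this follows by passing to a subsequence and using monotonicity. For $\tau\to\infty$, the upper bound is a union bound. For the lower bound, take $\lfloor\tau/(k+1)\rfloor$ intervals of length $k$ separated by gaps of length $1$. The suprema over them are independent, and $\tau u\varphi(u)\to0$. The probability is therefore at least $\big(\frac k{k+1}+o(1)\big)\tau u\varphi(u)$, and we let $k\to\infty$.
\end{proof}

\section{Examples}\label{se:4}

\subsection{Example 1: minesweeper contrast}

Let the $\tilde X_t$ be Bernoulli variables with parameter $p_0\in(0,1)$, marking the mines, and let
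\[
X_{i,j}=\sum_{(k,l)\in\{0,1,2\}^2\setminus\{(1,1)\}}\big(\tilde X_{i+k,j+l}-\tilde X_{i+1,j+1}\big).
\]
The column sums of this filter are $3,-6,3$. Hence $\sum_{t_2}r_X(t_1,t_2)$ equals $p_0(1-p_0)$ times $54$, $-36$ and $9$ for $|t_1|=0,1,2$. This gives
\[
\mu=0,\qquad\sigma^2=0,\qquad\gamma_1=\gamma_2=36p_0(1-p_0).
\]
Take $N_1=N_2=N$. For a square window with $m/N$ tending to a limit in $(0,1)$, the Gumbel law for \eqref{eq:triple} holds with $S^*=S/\sqrt{72p_0(1-p_0)m}$.

For a window with $m_2=4m_1\le N/2$ we have $b=1/5$. If $m=N^{\varepsilon+o(1)}$ with $0<\varepsilon\le1$, then $\beta=\varepsilon/2$, so the transition occurs at $\varepsilon=2/5$. Below this exponent, Corollary~\ref{co:laws}(i) applies. For $\varepsilon=1$ we find $\alpha_0=1/2$, the constant in Corollary~\ref{co:laws}(ii) equals $1$, and $S^*/\sqrt{2\log n}\to3/\sqrt{10}$.

For the square window above, and for the elongated one with $\varepsilon>2/5$, a test that takes its critical value from $\Phi(u)^n$ has size tending to zero. Critical values taken from \eqref{eq:main} give the nominal size in the limit.

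\subsection{Example 2: perturbed lattice}

Place one point at each site of $\ZZ^2$, and move the points by independent copies of a bounded random vector $D=(D_1,D_2)\in\ZZ^2$. Let $X_t$ be the number of points that land at $t$. Up to a shift of the indices, this is a bounded block factor with $\mu=1$. If $D'$ is an independent copy of $D$, then
\[
r_X(t)=\one\{t=0\}-\PP(D-D'=t),\qquad\sigma^2=0,\qquad\gamma_s=\EE|D_s-D_s'|.
\]
Here $S$ is the largest number of points in a window. Under \eqref{eq:H}, Theorem~\ref{th:main} applies when neither coordinate of $D$ is constant, and Proposition~\ref{pr:one} applies when exactly one of them is. In the first case, consider square windows proportional to the region. Then \eqref{eq:triple} describes the limit if $\gamma_1=\gamma_2$. Any inequality $\gamma_1>\gamma_2$ leads instead to Corollary~\ref{co:laws}(ii), with $\alpha_0=\sqrt{\gamma_2/\gamma_1}$.

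\section{Conclusions}\label{se:5}

When a block factor with moments of all orders has zero long-run variance, its scan statistic is governed by the boundary of the window. Under \eqref{eq:H}, and unless only the corners contribute, its limit law is explicit and depends on the field through $\mu$, $\gamma_1$ and $\gamma_2$ alone. The results are asymptotic. We have not proved a rate of convergence, and we expect convergence in \eqref{eq:triple} to be slow. Windows with sides of different orders and dimensions above two are not treated here.

\end{document}
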